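# One Random Network Suffices for Optimistic Model-Based RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable model-based reinforcement learning (MBRL) agents explore by adding an uncertainty estimate to the reward. Their regret bounds take this estimate to be an exact Gaussian process standard deviation. Implementations use the disagreement of a few networks, which are initialized once and trained on data that their own disagreement selects. This feedback can remove the disagreement where the model is still wrong.

We prove that two ensemble members suffice for infinitely wide ReLU networks of any depth, and for Matérn models. So does random network distillation with a single output. The key result holds, with high probability over one initialization, for *every dataset at once*: near each point of high posterior variance, the disagreement is large on a set of substantial volume. As a consequence, the agent has sublinear regret for every bounded reward. For ReLU networks with arbitrary state rewards and Lipschitz action costs, its rate matches the standard exact-variance rate up to logarithms. Unsupervised exploration retains its rate for all these models. In contrast, linear ensembles can suffer linear regret with as many members as there are control inputs.

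## 1 Introduction

Many MBRL agents plan in a learned model and collect a bonus where that model is uncertain. Sukhija et al. (2025) showed that this design, which they call SOMBRL, is a form of optimism and has sublinear regret. Their proofs use the posterior standard deviation of a Gaussian process (GP). Their deep RL benchmarks use five neural networks. Small ensembles are standard in practice (Pathak et al., 2019; Sekar et al., 2020), and random network distillation (RND; Burda et al., 2019) uses just one random target.

The usual justification is that, for a given dataset, ensemble members resemble posterior samples. In RL, however, the dataset depends on the members. The planner inspects their disagreement and goes where it is large, and the same members are then trained there. This is a greedy procedure for making the disagreement small, and it may succeed before the dynamics have been learned. We call this failure *collapse*. This paper identifies a property of the model that rules it out.

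**Related Works.** Known regret guarantees either redraw the ensemble in every round or let its size grow with the problem (Table 1). For a fixed ensemble in a $d$-dimensional linear bandit, Janz et al. (2024) use order $d\log N$ members over $N$ rounds. The effective dimension of the models studied here grows polynomially in $N$. To our knowledge, no regret bound was known for disagreement bonuses from a fixed ensemble of constant size in such models. Appendix A gives further comparisons and credits the tools we use.

| | Model | Uncertainty estimate | Members | Regret bound |
|---|---|---|---|---|
| Kakade et al. (2020); Sukhija et al. (2025) | kernel | exact | none | yes |
| Ishfaq et al. (2021); Ash et al. (2022) | linear | redrawn every round | growing | yes |
| Janz et al. (2024) | linear | fixed ensemble | $d\log N$ | yes |
| Ciosek et al. (2020); Zanger et al. (2026) | networks | independent of the data | n/a | no |
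| **This paper** | ReLU, Matérn | fixed ensemble | **2** | yes |

*Table 1: Guarantees for uncertainty-driven exploration.*

**Contributions**

1. We prove a no-collapse theorem for a single random initialization. It covers all datasets simultaneously, including those chosen with full knowledge of the initialization.
2. We derive regret and unsupervised exploration guarantees for planning with two-member disagreement or with RND. Nothing is resampled, and the agent never computes a posterior variance.
3. We give a linear system on which small linear ensembles fail under every tuning, while a two-member ReLU ensemble succeeds. A richer model can therefore need a smaller ensemble.

## 2 Problem Setting

The system is
$$x_{t+1}=f^*(x_t,u_t)+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I),\qquad x_0\sim\mathcal N(y_0,\sigma^2I),$$
with independent noise and $0<\sigma\le1$. Only $f^*$ is unknown. States lie in $\mathbb R^{d_x}$. Controls lie in a compact convex set $\mathcal U\subset\mathbb R^{d_u}$ with nonempty interior. We write $z=(x,u)$, $\mathcal Z=\mathbb R^{d_x}\times\mathcal U$ and $D=d_x+d_u\ge2$.

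**Task.** The reward $r:\mathcal Z\to[0,1]$ is Borel, and upper semicontinuous in $u$. A time-dependent Markov policy $\pi$ has return $J(\pi)=\mathbb E_\pi\sum_{t<T}r(z_t)$, and $\pi^*$ maximizes it. The agent runs $\pi_n$ in episode $n$. Its regret is
$$R_N=\sum_{n=1}^N\big(J(\pi^*)-J(\pi_n)\big).$$

## 3 Uncertainty Estimates in MBRL

Let $k$ be a kernel on $\mathbb R^D$ with reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_k$, and put $k_z=k(\cdot,z)$. A dataset $\mathcal D$ has inputs $z_i$, observed next states $\mathbf y$, Gram matrix $\mathbf K$ and kernel vector $\mathbf k(z)=(k(z,z_i))_i$. Fix a ridge parameter $\eta>0$.

**Gaussian processes.** The posterior mean and variance are
$$\mu_{\mathcal D}(z)=\mathbf k(z)^\top(\mathbf K+\eta I)^{-1}\mathbf y,\qquad \sigma^2_{\mathcal D}(z)=k(z,z)-\mathbf k(z)^\top(\mathbf K+\eta I)^{-1}\mathbf k(z).$$

**Ensembles.** Each output of a member starts from an independent function $g\sim\mathcal{GP}(0,k_0)$. It is trained to $g+h$, where $h$ minimizes the squared error plus $\eta\|h\|_k^2$. For $k_0=k$, this is an ensemble with randomized prior functions (Osband et al., 2018) and unperturbed targets. The standard model of an infinitely wide network is the case where $k_0$ is its covariance at initialization and $k$ is its neural tangent kernel (Jacot et al., 2018; Lee et al., 2019).

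The trained member equals $\mu_{\mathcal D}+e_{\mathcal D}[g]$, where
$$e_{\mathcal D}[g](z)=g(z)-\mathbf k(z)^\top(\mathbf K+\eta I)^{-1}(g(z_i))_i .$$
After an orthogonal change of basis among $m$ members, their empirical standard deviation is a constant multiple of
$$s_{\mathcal D}(z)=\Big(\sum_{l=1}^M e_{\mathcal D}[g_l](z)^2\Big)^{1/2},\qquad g_l\sim\mathcal{GP}(0,k_0)\text{ independent},\tag{1}$$
with $M=(m-1)d_x$.

**Random network distillation.** RND fits a fixed random target and uses the residual as a bonus. With $M$ outputs, this is again (1). Our guarantees hold for every fixed $M\ge1$.

## 4 Optimistic MBRL with a Fixed Ensemble

The agent draws $g_1,\dots,g_M$ once. Let $\mu_n,\sigma_n,s_n$ correspond to the data from episodes $1,\dots,n-1$. Let $\bar\mu_n$ be the projection of $\mu_n$ onto the ball of radius $B$, a known bound on $\|f^*\|$. In episode $n$, the agent runs a maximizer $\pi_n$ of
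$$J_n(\pi)=\mathbb E_\pi\sum_{t<T}\big[r(z'_t)+b_n(z'_t)\big],\qquad x'_{t+1}=\bar\mu_n(z'_t)+w_t,\qquad b_n=\min\{\lambda s_n^q,\ \bar b\}.\tag{2}$$
Here $q=1$ gives a standard deviation bonus and $q=2$ a variance bonus. For our upper bounds, any policy within $1/N$ of the supremum is sufficient.

Objective (2) is the SOMBRL objective with clipped disagreement in place of $\sigma_n$. The planning model $\mu_n$ is a member initialized at the zero function. Alternatively, two members initialized at $g$ and $-g$ supply everything: their average is $\mu_n$, and half their difference is the residual in (1).

## 5 Theoretical Results

### 5.1 Assumptions

The property we need is that the kernel is analytic off the diagonal and singular on it. Below, $H^s$ denotes the Sobolev space on $\mathbb R^D$.

**Definition 5.1.** A continuous kernel $k$ has *order* $\nu>0$ if there is $a>0$ such that the following holds for all $R\ge2$, $A=R^a$ and distinct $z,z'\in[-R,R]^D$.

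1. $k(z,z)\le A$ and $\|k_z-k_{z'}\|_k\le A\|z-z'\|^{\min(\nu,1)}$.
2. For a polynomial $P_{z'}$ of degree less than $2\nu$, not depending on $z$, the function $k_{z'}-P_{z'}$ extends holomorphically to the complex ball of radius $\|z-z'\|/A$ around $z$. Its modulus there is at most $A\|z-z'\|^{2\nu}$.
3. Every $h\in C_c^\infty(\mathbb R^D)$ agrees on $[-R,R]^D$ with an RKHS function of norm at most $A\|h\|_{H^{\nu+D/2}}$.

**Assumption 5.2 (Model).** The kernel $k$ has order $\nu$, the kernel $k_0$ has order $\alpha$, and $\nu\le\alpha\le\nu+D/2$.

**Lemma 5.3.** *Assumption 5.2 holds for:*

- *Matérn kernels $k=k_0$ of any noninteger smoothness $\nu$, with $\alpha=\nu$;*
- *infinitely wide, fully connected ReLU networks of any depth with input $(z,1)$ and no other biases, with $\nu=1/2$ and $\alpha=3/2$.*

**Assumption 5.4 (System).** For some $B\ge1$ we have $\|y_0\|\le B$, $\sup_{\mathcal Z}\|f^*\|\le B$, and $\|f_j^*\|_k\le B$ for each coordinate $j$. The reward is $r(x,u)=r_0(x)+r_1(x,u)$, where
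$$|r_1(z)-r_1(z')|\le B\|z-z'\|^\zeta\quad\text{for some }0\le\zeta\le\min(\nu,1).$$

Every reward qualifies with $\zeta=0$. A sparse state reward with a Lipschitz action cost qualifies with $\zeta=\min(\nu,1)$.

**Conventions.** Constants depend only on $D,\mathcal U,B,M,k,k_0$. For $\delta\in(0,1)$ and a large constant $C_0$, set
$$L=\log\frac{C_0NT}{\sigma\delta},\qquad \Omega=[-2L,2L]^D.$$
We write $a\lesssim b$ if $a\le L^Cb$ for a constant $C$. We call $\beta\ge1$ a *calibration constant* if, with probability at least $1-\delta$,
$$\|\mu_n(z)-f^*(z)\|\le\beta\sigma_n(z)\qquad\text{for all }n\le N,\ z\in\Omega\cap\mathcal Z.\tag{3}$$
This condition concerns only the planning model. We verify it in the proof of Corollary 5.8.

### 5.2 The disagreement does not collapse

**Theorem 5.5 (No collapse).** *Let Assumption 5.2 hold. There is $K\lesssim1$ such that $g\sim\mathcal{GP}(0,k_0)$ has the following property with probability at least $1-e^{-L}$. For every $\eta\ge T$, every dataset $\mathcal D$ with at most $NT$ inputs, all in $\Omega$, every $z\in\Omega\cap\mathcal Z$ and every $\rho\in[e^{-2L},1]$,*
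$$\sigma_{\mathcal D}(z)\ge K\rho^\nu\ \Longrightarrow\ \operatorname{vol}\Big\{z'\in\mathcal Z:\ \|z'-z\|_\infty\le\rho,\ |e_{\mathcal D}[g](z')|\ge\frac{\rho^\alpha}{K}\Big\}\ge\frac{\rho^D}{K}.$$

*Proof Sketch:* High posterior variance forces a nearby cube to contain few inputs. On a slightly smaller cube, all distant inputs together contribute an analytic function to the fit. However they were chosen, this contribution is almost a polynomial of logarithmic degree. The function $g$ is far from all such polynomials on every cube. The few nearby inputs cannot make up the difference.

For $\alpha=\nu$, one residual therefore reaches the posterior standard deviation, up to logarithms, on a substantial part of a small neighborhood. A pointwise bound cannot be expected, since a scalar residual vanishes wherever it changes sign.

### 5.3 Regret and unsupervised exploration

For $\eta\in[T,NT]$, define
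$$\rho_0=\Big(\frac{\eta}{NT}\Big)^{1/(2\nu+D)},\qquad \chi=\frac{q\alpha}{q\alpha+\nu-\zeta},\qquad \rho_1=\rho_0^{\chi}.$$
The length $\rho_0$ is the resolution that the model attains from $NT$ evenly spread inputs. For a sufficiently large constant $C_1$, choose
$$\bar b=L^{C_1}T,\qquad \lambda=L^{C_1}T\beta\,\sigma^{-1-q\alpha}\rho_1^{\zeta-q\alpha}.\tag{4}$$
Throughout this subsection, Assumptions 5.2 and 5.4 hold and $\beta$ is a calibration constant.

**Lemma 5.6 (Optimism).** *With probability at least $1-2\delta$, for all $n\le N$,*
$$J(\pi^*)-\sup_\pi J_n(\pi)\lesssim T^2\beta\rho_1^\nu/\sigma .$$

*Proof Sketch:* The bonus may vanish at the inputs that $\pi^*$ uses, but Theorem 5.5 supplies a large bonus nearby. Process noise reaches the required states, and the planner can adjust the control. A covering argument shows that these bonuses pay for both the adjustment and the model error.

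**Theorem 5.7 (Finite horizon setting).** *With probability at least $1-2\delta$,*
$$R_N\lesssim\sigma^{-1-q\alpha}\,T^3\,\beta N\rho_0^{\nu\chi}.$$

*Proof Sketch:* After Lemma 5.6, it remains to bound the accumulated bonus and model error. The accumulated squared disagreement is the loss of online ridge regression on the noiseless targets $g_l$. This loss is small along every input sequence.

With the exact $\sigma_n$, the usual optimistic analysis gives order $\beta N\rho_0^\nu$. Theorem 5.7 matches this when $\zeta=\nu$. For $q=2$ we always have $\chi\ge2/3$. In the next statement, $\tilde O$ also hides powers of $T$ and $1/\sigma$.

**Corollary 5.8 (Rates).** *Each of the following holds with probability at least $1-2\delta$.*

1. *For $\eta=TN^{D/(2\nu+2D)}$, one can take $\beta\lesssim1$, and*
$$R_N=\tilde O\big(N^{1-\chi\nu/(2\nu+2D)}\big).$$
2. *Let $\zeta=\nu<1$ and $\eta=T$. Replace the planning model by the local average defined in Appendix B.5, keeping the ensemble bonus. Then one can take $\beta\lesssim1$, and*
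$$R_N=\tilde O\big(N^{(\nu+D)/(2\nu+D)}\big).$$

Part 1 is sublinear for all the models in Lemma 5.3 and all bounded rewards. For $\chi=1$, its exponent is the one Whitehouse et al. (2023) obtain for GP-UCB with exact variances. For ReLU networks with Lipschitz action costs, it is $1-1/(4D+2)$.

In terms of the Matérn information gain $\Gamma_N=\tilde O(N^{D/(2\nu+D)})$, part 2 is the rate $\sqrt{\Gamma_NN}$. By comparison, the bound $\Gamma_N^{3/2}\sqrt N$ of Sukhija et al. (2025) is sublinear only for $\nu>D$.

Without an extrinsic reward, adjusting the control costs nothing, and no exponent is lost for any $\nu$.

**Theorem 5.9 (Unsupervised setting).** *Run (2) with $r=0$, using $\zeta=\nu$ in the definitions of $\chi$ and $\lambda$. Let $\hat n\le N$ minimize $\sup_\pi J_n(\pi)$, and let $P_f^\pi$ be the trajectory law under dynamics $f$. With probability at least $1-2\delta$,*
$$\sup_\pi\operatorname{TV}\big(P^\pi_{\bar\mu_{\hat n}},P^\pi_{f^*}\big)\lesssim\sigma^{-1-q\alpha}T^3\beta\rho_0^\nu .$$

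Planning in $\bar\mu_{\hat n}$ is then near-optimal for all rewards simultaneously, with error at most $2T$ times this bound.

### 5.4 Collapse with linear models

**Proposition 5.10.** *Let $d_x=1$, $T=2$ and $\sigma=1$, and let $\mathcal U$ be the unit ball. For a unit vector $v$, put*
$$f^*(x,u)=v^\top u,\qquad r(x,u)=\tfrac12\mathbf 1\{x\ge0\}+\tfrac12(1-\|u\|^2).$$
*Suppose $k(z,z')=k_0(z,z')=z^\top z'$ and $M<d_u$. There is an almost surely positive $\Delta$, depending only on the initialization, such that $R_N\ge\Delta N$ almost surely for every choice of $\eta,\lambda,\bar b,q$.*

The linear model is well specified here. The same system satisfies Assumption 5.4 for the ReLU kernel, so Corollary 5.8 gives it sublinear regret with $M=1$.

## 6 Conclusion

For wide ReLU networks and Matérn models, one random initialization is enough to drive exploration for the whole run. Training cannot reproduce the fine structure of the initial function in a region without data there, even when the data are chosen adaptively.

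The analysis has limits. It treats infinite width, members trained on the same data, accurate planning and episodic tasks with a noisy initial state. The powers of $L$ depend on $D$. We do not know whether the loss $\chi<1$ is necessary when $\zeta<\nu$, or whether a constant ensemble size suffices for the squared exponential kernel.

## A Related Work

**Ensembles as posterior approximations.** Osband et al. (2018), Ciosek et al. (2020) and Zanger et al. (2026) relate random initial functions to Bayesian uncertainty. The identities in Section 3 belong to this literature. Its distributional statements treat the dataset as independent of the initialization, which Theorem 5.5 does not require.

**Regret with ensembles.** Redrawing the perturbations restores independence at the price of refitting (Ishfaq et al., 2021; Ash et al., 2022). Ensemble sampling keeps its members and follows a random one in each round (Lu and Van Roy, 2017). Its linear analyses use order $d\log N$ members (Janz et al., 2024; Akhavan et al., 2026). Proposition 5.10 adapts the invariant-subspace obstruction known from that setting.

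**Tools.** We use Gaussian noise to smooth value functions, as Kakade et al. (2020) do. The enlarged ridge parameter is due to Whitehouse et al. (2023). Lemma B.3 combines the finite-rank argument of Vakili et al. (2021) with a block form of the identity of Zhdanov and Kalnishkan (2013). Lemma B.2(b) is a form of local nondeterminism (Pitt, 1978). The weighted maximum in Appendix B.3 is a standard device from elliptic regularity. The Sobolev nature of ReLU kernels is known (Bach, 2017; Bietti and Bach, 2021), and we prove the version we need.

## B Proofs

Put $\Omega^+=[-3L,3L]^D$. A *log factor* is a quantity $L^C$. We take $C_0$ large enough that $L$ exceeds the constants below and the log factors in B.1–B.3 are at most $e^L/4$.

Cubes are axis-parallel, and $\mathcal P_p$ denotes the polynomials of degree at most $p$. For a cube $Q$, define
$$\mathcal E_p(h,Q)=\min_{P\in\mathcal P_p}\sup_Q|h-P|,\qquad \|h\|_Q^2=\frac1{\operatorname{vol}Q}\int_Qh^2 .$$

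### B.1 Local approximation of kernels

Let $p_\nu=\lceil2\nu\rceil-1$. Let $I_Q$ be Lagrange interpolation onto $\mathcal P_{p_\nu}$, at a fixed unisolvent set rescaled to $Q$.

**Lemma B.1.** *If $k$ has order $\nu$, there is a log factor $A\ge\sup_{\Omega^+\times\Omega^+}|k|$ such that, for all $z'\in\Omega^+$ and all cubes $Q\subset\Omega^+$ of side $\ell$:*

*(a) $\mathcal E_{p_\nu}(k_{z'},Q)\le A\ell^{2\nu}$.*

*(b) $\mathcal E_p(k_{z'},Q)\le A2^{-p}$ whenever $p\ge p_\nu$ and $\operatorname{dist}(z',Q)\ge A\ell$.*

*(c) $\sup_Q|h-I_Qh|\le A\ell^\nu\|h\|_k$ for all $h$ in the RKHS.*

*Proof.* Let $A_0$ be the constant of Definition 5.1 for $R=3L$. Let $t$ be the distance from $z'$ to the center of $Q$, and put $\varsigma=\sqrt DA_0\ell/(2t)$.

If $\varsigma\le1/2$, Cauchy's estimate on complex lines bounds the degree-$p$ Taylor remainder of $k_{z'}-P_{z'}$ on $Q$ by $2A_0t^{2\nu}\varsigma^{p+1}$. This gives (b), since $t\lesssim1$. It also gives (a), since $p_\nu+1\ge2\nu$. If $\varsigma>1/2$, then $t\lesssim\ell$, and $P_{z'}$ itself gives (a).

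For (c), the functional $h\mapsto h(z)-I_Qh(z)$ has the form $\sum_ic_ih(y_i)$, with $y_i\in Q$ and $\sum_i|c_i|\le C$. It annihilates $\mathcal P_{p_\nu}$. By (a), its squared norm satisfies $\sum_jc_j\sum_ic_ik_{y_j}(y_i)\lesssim\ell^{2\nu}$. ∎

### B.2 Properties of the initial function

From now on, $p=\lceil5(\alpha+1)L\rceil$.

**Lemma B.2.** *There is a log factor $F$ such that $g\sim\mathcal{GP}(0,k_0)$ satisfies the following with probability at least $1-e^{-L}$. Here $Q\subset\Omega^+$ is any cube of side $\ell\in[e^{-3L},1]$.*

*(a) $\sup_{\Omega^+}|g|\le F$ and $\mathcal E_{p_\alpha}(g,Q)\le F\ell^\alpha$.*

*(b) If $Q$ is dyadic, then $\|g-P\|_Q\ge\ell^\alpha/F$ for all $P\in\mathcal P_p$.*

*(c) For each $\rho\in[e^{-L},1]$, some $h$ satisfies $\sup_\Omega|g-h|\lesssim\rho^\alpha$ and $\|h\|_k\lesssim\rho^{\alpha-\nu-D/2}$.*

*Proof.* (a) Apply Lemma B.1(c) to $k_0$. The Gaussian process $(Q,z)\mapsto\ell^{-\alpha}(g-I_Qg)(z)$, $z\in Q$, then has variance $\lesssim1$. It has $2D+1$ parameters, and its canonical metric is Hölder in them with constant $e^{CL}$. Dudley's entropy bound and Gaussian concentration make its supremum $\lesssim1$ with probability $1-e^{-2L}$. The same argument applies to $g$.

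(b) Split $Q$ into $j^D$ equal cubes, with $j=\lceil L^2\rceil$, and place a rescaled copy of a fixed smooth bump in each. Let $\mathcal V$ be the subspace of their span that is orthogonal to $\mathcal P_p$ in $L^2(Q)$. Then
$$\dim\mathcal V\ge j^D-(p+1)^D\ge j^D/2.$$
Take $v\in\mathcal V$ with $\|v\|_Q=1$. Disjointness of the supports gives $\|v\|_{H^i}\le C(j/\ell)^i\ell^{D/2}$ for integers $i\le\lceil\alpha+D/2\rceil$. By interpolation and Definition 5.1(3), $v$ agrees on $\Omega^+$ with a function of $k_0$-norm $\lesssim\ell^{-\alpha}$. Hence
$$\operatorname{Var}\langle g,v\rangle_Q=\sup_{\|h\|_{k_0}\le1}\langle h,v\rangle_Q^2\gtrsim\ell^{2\alpha}.$$
The projection of $g$ onto $\mathcal V$ is thus a centered Gaussian vector with covariance $\gtrsim\ell^{2\alpha}I$. Its norm is a lower bound for $\|g-P\|_Q$. A chi-squared variable with $d$ degrees of freedom is below $d/2$ with probability at most $e^{-d/16}$. So (b) fails for $Q$ with probability at most $e^{-L^2/32}$. Take a union bound over the $e^{CL}$ dyadic cubes.

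(c) Put $s=\nu+D/2$. Choose $\psi\in C_c^\infty((-\frac12,\frac12)^D)$ that reproduces $\mathcal P_{p_\alpha}$ under convolution, and set $\psi_j=2^{jD}\psi(2^j\cdot)$. Subtract the local polynomials from (a). On the unit neighborhood of $\Omega$, for $1\ge2^{-j}\ge\rho/2$ and $i\le\lceil s\rceil$, this gives
$$|g-g*\psi_j|\lesssim2^{-j\alpha},\qquad \big|\nabla^i\big(g*(\psi_{j+1}-\psi_j)\big)\big|\lesssim2^{j(i-\alpha)}.$$
Let $\varphi$ be a smooth cutoff with bounded derivatives, equal to one on $\Omega$ and supported in that neighborhood. By interpolation, $\varphi\cdot(g*(\psi_{j+1}-\psi_j))$ has $H^s$ norm $\lesssim2^{j(s-\alpha)}$. Also $\|\varphi\cdot(g*\psi_0)\|_{H^s}\lesssim1$. Sum up to the level with $2^{-j}\in(\rho/2,\rho]$, use $\alpha\le s$, and apply Definition 5.1(3). ∎

### B.3 Proof of Theorem 5.5

Fix $g$ satisfying Lemma B.2. The rest of the argument is deterministic. Write
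$$e=e_{\mathcal D}[g]=g-\hat g,\qquad \hat g=\sum_ia_ik_{z_i},\qquad a=(\mathbf K+\eta I)^{-1}(g(z_i))_i.$$
Then $\|a\|_1\le NTF/\eta\le NF$, and
$$a_i=e(z_i)/\eta,\qquad A\|a\|_1\le e^{2L},\qquad \sup_{\Omega^+}|e|\le e^{2L}.\tag{5}$$

**Step 1: a cube with few inputs.** The posterior standard deviation has the variational form
$$\sigma_{\mathcal D}(z)=\max\Big\{h(z):\ \|h\|_k^2+\eta^{-1}\sum_ih(z_i)^2\le1\Big\}.\tag{6}$$
Let $h$ attain the maximum. By Lemma B.1(c), it is within $A(2\rho)^\nu$ of some $P\in\mathcal P_{p_\nu}$ on $z+[-\rho,\rho]^D$.

Since $\mathcal U$ is convex with nonempty interior, this neighborhood contains a cube in $\mathcal Z$ of side proportional to $\rho$. Equivalence of norms on $\mathcal P_{p_\nu}$ and Markov's inequality for polynomials give a subcube $Q_0$ of side $c\rho$ on which $|P|\ge c|P(z)|$. Here $c>0$ is a constant.

If $h(z)\ge K\rho^\nu$ and $K/A$ is large enough, it follows that $|h|\ge\rho^\nu$ on $Q_0$. By the constraint in (6), $Q_0$ contains at most $\eta\rho^{-2\nu}$ inputs.

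**Step 2: a point where the residual is nearly maximal locally.** Put
$$\Lambda=(p+1)^D,\qquad \vartheta=e^{-(3\alpha+1)L},$$
so that $2^{-p}e^{2L}\le\vartheta$. Let $\ell$ be the largest power of two for which
$$t:=(A+\sqrt D)\ell\le\frac{c\rho}{2(p+2)},\qquad \tau:=2A\Big(\frac\ell\rho\Big)^{2\nu}\le\frac1{24\Lambda F^2}.$$
Then $\ell\gtrsim\rho$. In particular, $\ell\ge e^{-3L}$ and $\vartheta\le\ell^\alpha/(4F)$.

Let $z_c$ be the center of $Q_0$. Choose $\bar z\in Q_0$ to maximize
$$(|e(z')|+\vartheta)\,2^{-\|z'-z_c\|/t},$$
and put $Y=|e(\bar z)|+\vartheta$. Comparison with $z'=z_c$, using (5), gives $\|\bar z-z_c\|\le(p+1)t$. The ball of radius $t$ around $\bar z$ therefore lies in $Q_0$. By maximality, $|e|\le2Y$ on this ball. Let $Q$ be a dyadic cube of side $\ell$ containing $\bar z$. It lies in the ball.

**Step 3: the fit is almost polynomial on $Q$.** Inputs within distance $A\ell$ of $Q$ also lie in the ball. There are at most $\eta\rho^{-2\nu}$ of them, and each has $|a_i|\le2Y/\eta$. Apply Lemma B.1(a) to these inputs and Lemma B.1(b) to all others:
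$$\mathcal E_p(\hat g,Q)\le\eta\rho^{-2\nu}\cdot\frac{2Y}\eta\cdot A\ell^{2\nu}+A\|a\|_12^{-p}\le\tau Y+\vartheta.$$
Put $S=\|e\|_Q$. Parts (b) and (a) of Lemma B.2 now give
$$\ell^\alpha/F\le S+\tau Y+\vartheta,\qquad \mathcal E_p(e,Q)\le F\ell^\alpha+\tau Y+\vartheta.\tag{7}$$

**Step 4: from the maximum to a volume bound.** Expansion in tensor Legendre polynomials shows that $\sup_Q|P|\le\Lambda\|P\|_Q$ for $P\in\mathcal P_p$. Apply this to the best approximant of $e$:
$$Y\le\Lambda S+2\Lambda\,\mathcal E_p(e,Q)+\vartheta\le\Lambda S+3\Lambda F\ell^\alpha+2\Lambda\tau Y.$$
Since $2\Lambda\tau\le1/2$, we obtain
$$Y\le2\Lambda S+6\Lambda F\ell^\alpha,\qquad \tau Y\le\frac S{12}+\frac{\ell^\alpha}{4F}.$$
The first inequality in (7) now yields $S\ge\ell^\alpha/(3F)$. Consequently $Y\le20\Lambda F^2S$.

Let $\theta$ be the fraction of $Q$ on which $|e|\ge S/2$. Then $S^2\le S^2/4+4\theta Y^2$, so $\theta\gtrsim1$. Thus $|e|\gtrsim\rho^\alpha$ on a subset of $Q_0$ of volume $\gtrsim\rho^D$. Enlarging $K$ completes the proof. ∎

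### B.4 Accumulated uncertainty

**Lemma B.3.** *Suppose that all inputs $z_{n,t}$ lie in $\Omega$ and that every $g_l$ satisfies Lemma B.2. Then their Gram matrix satisfies $\log\det(I+\mathbf K/\eta)\lesssim\rho_0^{-D}$, and*
$$\sum_{n,t}\sigma_n(z_{n,t})^2\lesssim NT\rho_0^{2\nu},\qquad \sum_{n,t}s_n(z_{n,t})^2\lesssim NT\rho_0^{2\alpha}.$$

*Proof.* Recall that $\eta=NT\rho_0^{2\nu+D}$. Cover $\Omega$ by $\lesssim\rho_0^{-D}$ cubes of side $\rho_0$. By Lemma B.1(c), each $k_z$ is within $A\rho_0^\nu$ of the span of the kernel sections at their interpolation nodes.

Projection onto this span splits $\mathbf K=\mathbf K_1+\mathbf K_2$ into positive semidefinite matrices, with $\operatorname{rank}\mathbf K_1\lesssim\rho_0^{-D}$ and $\operatorname{tr}\mathbf K_2\lesssim NT\rho_0^{2\nu}$. Hence
$$\log\det(I+\mathbf K/\eta)\le\operatorname{rank}(\mathbf K_1)\log(1+NA)+\operatorname{tr}\mathbf K_2/\eta\lesssim\rho_0^{-D}.$$

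Let $\Sigma_n$ be the posterior covariance matrix of the inputs of episode $n$, given the earlier episodes. Then $\|\Sigma_n\|\le TA\le\eta A$. Successive Schur complements give
$$\log\det(I+\mathbf K/\eta)=\sum_n\log\det(I+\Sigma_n/\eta)\ge\frac{\sum_n\operatorname{tr}\Sigma_n}{(1+A)\eta},$$
which proves the bound for $\sigma_n$.

For $g=g_l$, let $\mathbf g$ list its values at all inputs. Let $\mathbf e_n$ list its residuals in episode $n$, before the update. The same Schur complements give
$$\eta\sum_n\mathbf e_n^\top(\Sigma_n+\eta I)^{-1}\mathbf e_n=\eta\,\mathbf g^\top(\mathbf K+\eta I)^{-1}\mathbf g=\min_h\Big\{\sum_{n,t}(g-h)(z_{n,t})^2+\eta\|h\|_k^2\Big\}.$$
The left side is at least $\sum_n\|\mathbf e_n\|^2/(1+A)$. By Lemma B.2(c) with $\rho=\rho_0$, the right side is $\lesssim NT\rho_0^{2\alpha}$. Sum over $l$. ∎

### B.5 Analysis for the finite horizon case

A noise vector has norm above $\sigma L$ with probability at most $e^{-L}$. We work on the event that all inputs lie in $\Omega$, every $g_l$ satisfies Lemma B.2, and (3) holds. Its complement has probability at most $\delta+(NT+M)e^{-L}$.

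Define
$$\xi_n(z)=\begin{cases}\min\{1,\beta\sigma_n(z)/\sigma\},&z\in\Omega,\\1,&z\notin\Omega,\end{cases}\qquad \epsilon=T\beta\rho_1^\nu/\sigma,\qquad \bar\rho=\sigma/L .$$
The function $\xi_n$ bounds the total variation distance between the true and the planned next-state distributions. Coupling one step at a time gives
$$\operatorname{TV}\big(P^\pi_{\bar\mu_n},P^\pi_{f^*}\big)\le\mathbb E_\pi\sum_{t<T}\xi_n(z_t),\tag{8}$$
where the expectation may be taken under either dynamics.

**Lemma B.4 (Covering).** *Let $\zeta\in[0,\nu]$, $\|y\|\le B$ and $\gamma=\mathcal N(y,\sigma^2I)$. Put $X=\{x:\|x-y\|\le\sigma L\}$. For any map $u^\circ:\mathbb R^{d_x}\to\mathcal U$, write $z^\circ(x)=(x,u^\circ(x))$. There are finitely many points $x_i\in X$, radii $\ell_i\le\bar\rho$, cubes $C_i$ and disjoint compact sets $S_i\subset C_i$ with the properties below. Set*
$$\omega_i=T\ \text{ if }\ell_i=\bar\rho,\qquad \omega_i=T\min\{1,\beta\ell_i^\zeta/\sigma\}\ \text{ otherwise}.$$

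*(a) $\gamma(C_i)\lesssim\gamma(S_i)$.*

*(b) Each $x\in S_i$ has a control $u$ with $\|(x,u)-z^\circ(x_i)\|_\infty\le\ell_i$ and $b_n(x,u)\gtrsim L^{C_1}\omega_i$.*

*(c) If $\ell_i<\bar\rho$, then $\sigma_n(z^\circ(x_i))\lesssim\ell_i^\nu$.*

*(d) For all $x$, $\ T\xi_n(z^\circ(x))\lesssim\epsilon+T\mathbf 1\{x\notin X\}+\sum_i\omega_i\mathbf 1\{x\in C_i\}$.*

*The hidden factors do not depend on the exponent $C_1$ in (4).*

*Proof.* Consider the radii $2^{-j}\bar\rho$, $j\ge0$, that are at least $\min(\rho_1,\bar\rho)$. All are at least $e^{-2L}$. For $x\in X$, let $\ell(x)$ be the largest of them with $\sigma_n(z^\circ(x))\ge K\ell(x)^\nu$, if there is one. If there is none, then $\sigma_n(z^\circ(x))\lesssim\rho_1^\nu$.

From the cubes $x+[-\ell(x),\ell(x)]^{d_x}$, select a maximal disjoint family in decreasing order of radius. Call the centers $x_i$ and the radii $\ell_i$, and let $C_i$ be the doubled cubes. Every $x$ for which $\ell(x)$ exists lies in some $C_i$ with $\ell_i\ge\ell(x)$. Moreover, $\sigma_n(z^\circ(x))<K(2\ell(x))^\nu$ whenever $\ell(x)<\bar\rho$. This proves (c) and (d).

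Apply Theorem 5.5 to $g_1$ at $z^\circ(x_i)$, with radius $\ell_i$. Let $S_i$ be the projection of the resulting set onto the state coordinates. It lies in the $i$th selected cube, and it has volume $\gtrsim\ell_i^{d_x}$ by Fubini's theorem. Since $\|x_i-y\|\le\sigma L$ and $\ell_i\le\sigma/L$, the density of $\gamma$ varies by at most a constant factor on $C_i$. This proves (a).

Each $x\in S_i$ has a control as in (b) with $s_n(x,u)\ge\ell_i^\alpha/K$. If $\ell_i<\bar\rho$, then $\ell_i\ge\rho_1$, and (4) gives $\lambda\ell_i^{q\alpha}\ge L^{C_1}T\beta\ell_i^\zeta/\sigma$. If $\ell_i=\bar\rho$, it gives $\lambda\ell_i^{q\alpha}\ge L^{C_1-q\alpha}T$. Finally, $\bar b\ge L^{C_1}\omega_i$. This proves (b). ∎

**Proof of Lemma 5.6.** Let $V_t$ be the optimal value function of the true system, and put $W_t(y)=\mathbb EV_t(y+w)$. The function $W_t$ takes values in $[0,T]$ and is $T/\sigma$-Lipschitz. Fix $t$, let $u^\circ$ be an optimal control, and define
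$$G(z)=V_t(x)-r(z)-W_{t+1}(f^*(z)),\qquad d(z)=V_t(x)-r(z)-W_{t+1}(\bar\mu_n(z)).$$
Then $G(z^\circ(x))=0$ and $d\le\min\{T,\ G+T\xi_n\}$.

The term $r_0$ cancels from $G$. By Assumption 5.4 and Definition 5.1(1), $G$ therefore changes by $\lesssim T\ell^\zeta/\sigma$ between points of $\Omega\cap\mathcal Z$ at sup-distance $\ell\le1$. By (6), $\sigma_n$ changes by at most $\|k_z-k_{z'}\|_k\lesssim\ell^\zeta$. Together with Lemma B.4(c), this gives $d(x,u)\lesssim\omega_i$ at the points in Lemma B.4(b).

Use those controls on the sets $S_i$, and use $u^\circ$ elsewhere. By Lemma B.4(b) and (d), for a constant $C$ independent of $C_1$,
$$\sup_u(b_n-d)(x,u)\ge L^{C_1-C}\sum_i\omega_i\mathbf 1_{S_i}(x)-L^C\Big(\epsilon+T\mathbf 1\{x\notin X\}+\sum_i\omega_i\mathbf 1_{C_i}(x)\Big).$$
Integrate against $\gamma$. By Lemma B.4(a), the first sum outweighs the second when $C_1$ is large. Also $T\gamma(X^c)\le Te^{-L}\le\epsilon$. Hence, for every $\|y\|\le B$,
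$$\mathbb E_{x\sim\mathcal N(y,\sigma^2I)}\sup_u\big[r(z)+b_n(z)+W_{t+1}(\bar\mu_n(z))\big]\ge W_t(y)-2L^C\epsilon .$$
Let $\widehat W_t$ be the analogue of $W_t$ for problem (2). Because $\|\bar\mu_n\|\le B$, backward induction gives $\widehat W_t(y)\ge W_t(y)-2(T-t)L^C\epsilon$ for all $\|y\|\le B$. Evaluate at $t=0$ and $y=y_0$. ∎

**Proof of Theorem 5.7.** Put
$$Z_n=\sum_{t<T}\big[b_n(z_{n,t})+T(1+\bar b)\,\xi_n(z_{n,t})\big].$$
Then $0\le Z_n\le Z_{\max}$ for a deterministic $Z_{\max}\lesssim T^3$. Let $\mathbb E_n$ condition on the initial functions and the earlier episodes. By (8),
$$J_n(\pi_n)-J(\pi_n)\le\mathbb E_nZ_n.$$

For $Z\in[0,1]$ we have $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Markov's inequality for the resulting supermartingale shows that, except with probability $e^{-L}$,
$$\sum_n\mathbb E_nZ_n\le2\sum_nZ_n+2LZ_{\max}.$$
Lemma B.3 and the Cauchy–Schwarz inequality then give
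$$\sum_n\big(J_n(\pi_n)-J(\pi_n)\big)\lesssim\lambda NT\rho_0^{q\alpha}+T^3\beta N\rho_0^\nu/\sigma+T^3\lesssim\sigma^{-1-q\alpha}T^3\beta N\rho_1^\nu .\tag{9}$$
The last step uses $\rho_1^{\zeta-q\alpha}\rho_0^{q\alpha}=\rho_1^\nu$, $\rho_0\le\rho_1$ and $N\rho_0^\nu\ge1$. Add the bound of Lemma 5.6 for each episode. The total failure probability is at most $\delta+(NT+M+1)e^{-L}\le2\delta$. ∎

**Proof of Corollary 5.8.** For part 1, we use the self-normalized bound for kernel ridge regression (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). For adaptively chosen inputs and conditionally $\sigma$-sub-Gaussian noise, it states that with probability at least $1-\delta'$, for all $n$ and $z$,
$$|\mu_{n,j}(z)-f_j^*(z)|\le\Big(B+\frac{\sigma}{\sqrt\eta}\sqrt{\log\det(I+\mathbf K_n/\eta)+2\log(1/\delta')}\Big)\sigma_n(z).$$
Take $\delta'=\delta/(2d_x)$. By Lemma B.3, we may choose $\beta\lesssim1+(\eta\rho_0^D)^{-1/2}$. The stated $\eta$ gives $\rho_0=N^{-1/(2\nu+2D)}$ and $\eta\rho_0^D=T$. Apply Theorem 5.7.

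For part 2, note that the preceding proofs use the planning model only through (3). For dyadic $\ell\le1$, let $Q_\ell(z)$ be the half-open dyadic cube of side $\ell$ containing $z$, enlarged threefold about its center. Call it *full* if it contains at least $\eta\ell^{-2\nu}$ inputs. Define $\mu_n(z)$ as the average next state over the smallest full $Q_\ell(z)$. If none is full, set $\mu_n(z)=0$ and $\ell=2$.

A full cube has $\ell^{2\nu}\ge1/N$, so only $e^{CL}$ cubes are relevant. The noise vectors following successive visits to a fixed cube are independent Gaussians. By a union bound, the average of the first $j$ of them is $\lesssim j^{-1/2}$, for all cubes and all $j\le NT$, with probability at least $1-\delta/2$. Since $f^*$ is $\nu$-Hölder, we get $\|\mu_n(z)-f^*(z)\|\lesssim\ell^\nu$.

The cube $Q_{\ell/2}(z)$ is not full. Let $h$ be a smooth bump of height $\ell^\nu$ at $z$, with radius $\ell/2$. It satisfies $\|h\|_{H^{\nu+D/2}}\le C$ and $\sum_ih(z_i)^2\le4\eta$. Definition 5.1(3) and (6) give $\sigma_n(z)\gtrsim\ell^\nu$. So (3) holds with $\beta\lesssim1$. Apply Theorem 5.7 with $\rho_0=N^{-1/(2\nu+D)}$. ∎

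### B.6 Analysis for unsupervised exploration

**Proof of Theorem 5.9.** Here $\rho_1=\rho_0$. Put $U_n=\sup_\pi J_n(\pi)$. Apply Lemma B.4 with $u^\circ(x)$ maximizing $\xi_n(x,\cdot)$. Parts (d), (a) and (b) give
$$T\,\mathbb E_\gamma\max_u\xi_n(x,u)\lesssim\epsilon+\sum_i\omega_i\gamma(C_i)\lesssim\epsilon+\mathbb E_\gamma\max_ub_n(x,u).$$
Under $\bar\mu_n$ and any policy $\pi$, the conditional law of $x_t$ given the past is one of these measures $\gamma$. Moreover, $\mathbb E_\pi\max_ub_n(x_t,u)\le U_n$, because the planner could follow $\pi$ until time $t$ and then maximize the bonus.

By (8), every policy therefore has total variation error $\lesssim\epsilon+U_n$. Inequality (9) does not use the regularity of the reward. With $J=0$, it gives $U_{\hat n}\lesssim\sigma^{-1-q\alpha}T^3\beta\rho_0^\nu$. ∎

### B.7 Analysis for linear models

**Proof of Proposition 5.10.** Each $g_l$ is linear, with a standard Gaussian coefficient vector. Let $\mathcal S\subset\mathbb R^{d_u}$ be the span of the control parts of these vectors. Since $M<d_u$, almost surely $v\notin\mathcal S$.

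Suppose that all previous controls lie in $\mathcal S$. Then $\mu_n$ and every residual depend on $u$ only through its projection onto $\mathcal S$. Projecting a control $u\notin\mathcal S$ leaves the planned transition and the bonus unchanged, and strictly increases the reward. So $\pi_n$ uses controls in $\mathcal S$ at almost every state. By induction, the agent almost surely never leaves $\mathcal S$.

Let $\Phi$ be the standard normal distribution function. The first control contributes $\frac12\Phi(v^\top u)-\frac12\|u\|^2$ to the true return, and the second is best set to zero. Every maximizer of this expression is a positive multiple of $v$. Its maximum over the compact set $\mathcal S\cap\mathcal U$ is therefore lower by some $\Delta>0$. ∎

### B.8 Proof of Lemma 5.3

**Matérn kernels.** Write $k(z,z')=\phi(\|z-z'\|)$. For noninteger $\nu$, the Bessel series gives
$$\phi(t)=\phi_1(t^2)+t^{2\nu}\phi_2(t^2),$$
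with $\phi_1,\phi_2$ entire. Also, $\phi$ is bounded on the sector $|\arg t|\le\pi/4$. Property 1 follows from the series.

For complex $\|v\|\le\|z-z'\|/8$, the number $t=(\sum_i(z_i-z_i'+v_i)^2)^{1/2}$ lies in this sector. It is holomorphic in $v$, with modulus comparable to $\|z-z'\|$. Subtracting the terms of $\phi_1(t^2)$ of degree less than $2\nu$ leaves $O(|t|^{2\nu})$, for both small and large $t$. This is property 2. Property 3 holds because the spectral density is comparable to $(1+\|\omega\|^2)^{-\nu-D/2}$.

**ReLU networks.** Let $\tilde z=(z,1)$, and let $\theta$ be the angle between $\tilde z$ and $\tilde z'$. The arc-cosine functions are
$$\kappa_0(\cos\theta)=1-\theta/\pi,\qquad \kappa_1(\cos\theta)=\big(\sin\theta+(\pi-\theta)\cos\theta\big)/\pi .$$
Starting from $c_0=\Theta_0=\cos\theta$, put $c_l=\kappa_1(c_{l-1})$ and $\Theta_l=c_l+\Theta_{l-1}\kappa_0(c_{l-1})$. With $H\ge1$ hidden layers, the kernels are (Jacot et al., 2018; Bietti and Bach, 2021)
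$$k_0=\|\tilde z\|\|\tilde z'\|\,c_H,\qquad k=\|\tilde z\|\|\tilde z'\|\,\Theta_H .$$

*Properties 1 and 2.* The formula for $\kappa_1(\cos\theta)$ is entire in $\theta$. It equals $1-\theta^2/2+O(\theta^3)$ near zero and lies in $[0,1)$ on $(0,\pi]$. Hence $\arccos\kappa_1(\cos\theta)=\theta+O(\theta^2)$ extends holomorphically to a neighborhood of $[0,\pi]$. By composition, so do $c_H$ and $\Theta_H$, with
$$c_H(\theta)=\cos\theta+O(|\theta|^3),\qquad \Theta_H(\theta)=\Theta_H(0)+O(|\theta|).$$

Now replace $z$ by $z+v$, with $v$ complex. The cosine extends to a bounded holomorphic function on $\|v\|\le1/4$, and its gradient at zero has norm at most $\sin\theta$. For $\|v\|\le c\sin\theta$, it therefore moves by at most $Cc\sin^2\theta$.

On the disk of radius $\sin^2\theta/8$ around $\cos\theta$, the arccosine is holomorphic with derivative at most $2/\sin\theta$. For small $c$, the angle thus extends holomorphically to $\|v\|\le c\sin\theta$ and moves by at most $2Cc\sin\theta$. On $[-R,R]^D$ we have
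$$\frac{\|z-z'\|}{1+DR^2}\le\sin\theta\le\theta\le\|z-z'\|.$$
Property 2 follows for $k$ with $P_{z'}=k(z',z')$, and for $k_0$ with $P_{z'}(z)=\tilde z^\top\tilde z'$. The same expansions give squared feature distances of at most $R^C\|z-z'\|$ for $k$ and $R^C\|z-z'\|^2$ for $k_0$. This gives property 1.

*Property 3.* The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative, and $\kappa_0(0)=\kappa_1'(0)=1/2$. Also $\tilde z^\top\tilde z'\succeq1$ in the positive semidefinite order on kernels. Hence
$$k\succeq2^{1-H}\kappa_0(c_0),\qquad k_0\succeq2^{1-H}\|\tilde z\|\|\tilde z'\|\kappa_1(c_0),\qquad k\succeq2^{-H}\tilde z^\top\tilde z'.$$
The last relation puts linear functions in the RKHS of $k$, as used in Section 5.4.

It remains to prove property 3 for the right sides of the first two relations. For $j=0,1$ respectively, these equal $2\,\mathbb E[(w^\top\tilde z)_+^j(w^\top\tilde z')_+^j]$ with $w$ standard Gaussian (Cho and Saul, 2009). Here $t_+^0=\mathbf 1\{t>0\}$. In polar coordinates, they are constant multiples of
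$$\int_{\mathbb S^{D-1}}\int_{\mathbb R}(\omega^\top z-b)_+^j\,(\omega^\top z'-b)_+^j\,(1+b^2)^{-(D+1+2j)/2}\,db\,d\omega .\tag{10}$$

For $h\in C_c^\infty$, Fourier inversion gives $h(z)=\int h_\omega(\omega^\top z)\,d\omega$, where $h_\omega(t)$ is a constant multiple of $\int_{\mathbb R}\hat h(s\omega)|s|^{D-1}e^{ist}\,ds$. By Plancherel's theorem,
$$\int\|h_\omega\|^2_{H^{j+1}(\mathbb R)}\,d\omega\le C\|h\|^2_{H^{j+1/2+D/2}} .$$
Let $\varphi$ be a smooth cutoff with bounded derivatives, equal to one on $[-\sqrt DR,\sqrt DR]$ and supported in twice that interval. For $z\in[-R,R]^D$,
$$h(z)=\iint(\varphi h_\omega)^{(j+1)}(b)\,(\omega^\top z-b)_+^j\,db\,d\omega .$$
The weight in (10) is at least $R^{-C}$ on the support of $\varphi$. So this representation has RKHS norm at most $R^C\|h\|_{H^{j+1/2+D/2}}$.

Thus $k$ has order $1/2$ and $k_0$ has order $3/2$. Finally, $3/2\le1/2+D/2$ because $D\ge2$. ∎
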